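# A tight bound on straight-line path following in a two-sided neighborhood for the nearest correlation matrix problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact infeasible path-following algorithm of Li and Toh for convex quadratic semidefinite programming keeps the eigenvalues of $XZ$ between $(1-\gamma)\mu$ and $K\mu$, with $K=1+\gamma$. We ask how many steps this neighborhood itself forces when the directions are arbitrary. We study the nearest correlation matrix problem, with $\gamma$ fixed and the usual large starting point. For $n$ divisible by three and $1+\gamma\le K\le cn$, where $c=c(\gamma)>0$, we give an $n\times n$ instance with entries in $\{-1,\frac12,1\}$ on which the least number of line segments in the neighborhood that reduce $\mu$ by a factor $\epsilon$ is $\Theta(\sqrt{n/K}\ln(1/\epsilon))$, for all sufficiently small $\epsilon$. No instance needs more, up to a constant factor. For $K=1+\gamma$, a lower bound $\Omega(\sqrt n)$ survives when every entry is perturbed by a small constant. On the unperturbed instance, the algorithm of Li and Toh with exact directions takes $\Omega(n\ln(1/\epsilon))$ iterations for large $n$ and small $\epsilon$, under any step length rule.

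**keywords:** semidefinite least squares, nearest correlation matrix, infeasible interior point method, straight line complexity, lower bound

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with $A\bullet B=\mathrm{Tr}(AB)$. Given $G\in\mathcal S^n$, the nearest correlation matrix problem [4] is

$$
(P)\qquad \min\ \tfrac12\|X-G\|^2\quad\text{s.t.}\quad \mathrm{diag}(X)=e,\quad X\succeq0, \tag{1.1}
$$

where $e$ is the vector of ones. Its solution $X_*$ and the dual variables $(y_*,Z_*)$ are characterized by

$$
G+\mathrm{Diag}(y_*)+Z_*-X_*=0,\quad \mathrm{diag}(X_*)=e,\quad X_*Z_*=0,\quad X_*,Z_*\succeq0. \tag{1.2}
$$

Problem $(P)$ is the standard application of convex quadratic semidefinite programming (QSDP); see [6, 11]. Its quadratic operator is the identity, its constraint matrices are orthonormal, and $X=I$ is strictly feasible.

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $e_i$ for the coordinate vectors. For $X,Z\succ0$, the eigenvalues of $XZ$ lie in $[a,b]$ if and only if $aZ^{-1}\preceq X\preceq bZ^{-1}$. In particular, $\lambda_{\max}(XZ)$ is monotone in each factor. For unit vectors $u,v$, we put $\sin(u,v)=\|uu^T-vv^T\|_2$. This is the sine of the angle between them, and it satisfies the triangle inequality.

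Feasible short-step methods solve QSDP in $O(\sqrt n\ln(1/\epsilon))$ iterations [5]. Li and Toh [6], extending Zhou and Toh [13], proved an $O(n^2\ln(1/\epsilon))$ bound for an infeasible method with inexact directions, called Algorithm IPC. Its iterates lie in a neighborhood $\mathcal N$ that bounds only the two extreme eigenvalues of $XZ$ and leaves room for errors in both linear equations. A line segment in $\mathcal N$ can reduce the duality gap by a constant factor. One may therefore hope that, on a problem as simple as $(P)$, good enough directions would make the number of steps nearly independent of $n$. Structure does help elsewhere: Vladu [12] obtained the exponent $1/3$ for nonnegative quadratic programs with an M-matrix.

The lower bounds known to us do not decide the matter. Todd and Ye [10] gave linear programs on which a class of long-step Newton methods needs $\Omega(n^{1/3})$ iterations. Deza, Nematollahi and Terlaky [3] and Mut and Terlaky [8] approached the exponent $1/2$ with redundant Klee–Minty cubes, for methods that stay close to the central path. Nesterov and Todd [9] showed that $\sqrt n\ln(1/\epsilon)$ is optimal for feasible primal-dual methods whose steps are short in the local norm, but a segment in $\mathcal N$ may have local length of order $\sqrt n$. The bounds of Allamigeon et al. [1] allow arbitrary segments in a wide neighborhood and are exponential in the dimension. However, they use a doubly exponential range of the gap, and do not show that the number of steps per digit grows with $n$.

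We show that the hope above fails. Replace the upper eigenvalue bound $1+\gamma$ in $\mathcal N$ by a parameter $K$, where $1+\gamma\le K\le c(\gamma)n$. For $n$ divisible by three and small $\epsilon$, the worst-case number of segments for $(P)$ is

$$\Theta\big(\sqrt{n/K}\,\ln(1/\epsilon)\big).$$

To our knowledge, this is the first lower bound for arbitrary straight steps in such a neighborhood that matches the classical upper bound in both $n$ and $\epsilon$. One matrix in each dimension serves for all $K$ and all small $\epsilon$. No linear or quadratic program can behave in this way; see the remark in section 2. The bound also holds for perturbed data, down to an accuracy determined by the perturbation.

The instance has three groups of variables. Averaging $X$ over the groups gives a $3\times3$ matrix. We show that its smallest eigenvalue is $O(K\mu/n^2)$, while the corresponding eigenvector lies at an angle $\Omega(\sqrt{\mu/n})$ from its limit. A segment that stays so close to the boundary of the semidefinite cone can turn this eigenvector by only $O(\sqrt{K\mu}/n)$.

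Three ingredients have precedents. Counting segments is the straight line complexity of [1, 2]. Repetition is used to move a central path in [3]. The $\sqrt\mu$ decay of variables that violate strict complementarity is familiar from [7].

Our results concern straight steps in $\mathcal N$ and Algorithm IPC. They do not cover curved steps or implementations that enforce no neighborhood, and they do not show that the $O(n^2\ln(1/\epsilon))$ bound of [6] is attained.

Section 2 defines the neighborhood and proves the upper bound. Section 3 presents the instance and derives the lower bounds from one key lemma, which is proved in section 4.

The following condition on the size $\rho$ of the starting point is in force throughout. It is condition (2.3) of [6], specialized to $(P)$.

**Assumption 1.** *The constants $\gamma_p,\gamma_d>0$ satisfy $\gamma_p+\gamma_d<1$, and some solution of (1.2) satisfies $(1-\gamma_p)\rho I\succ X_*$ and $(1-\gamma_p-\gamma_d)\rho I\succ Z_*$.*

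## 2 The neighborhood and its polygonal paths

Let $X_0=Z_0=\rho I$, let $y_0$ be arbitrary, and put

$$\mu_0=\rho^2,\qquad R_0^p=(\rho-1)e,\qquad R_0^d=G+\mathrm{Diag}(y_0).$$

Fix $\gamma\in(0,1)$, and let $K\ge1+\gamma$. The neighborhood $\mathcal N$ consists of all $(\theta,\nu,X,y,Z)$ with $0\le\theta\le\nu\le1$, $\nu>0$ and $X,Z\succ0$ such that

$$
G+\mathrm{Diag}(y)+Z-X=\theta(R_0^d+\xi^d),\qquad \|\xi^d\|\le\gamma_d\rho, \tag{2.1}
$$

$$
\mathrm{diag}(X)-e=\theta(R_0^p+\xi^p),\qquad \|\xi^p\|\le\gamma_p\rho, \tag{2.2}
$$

$$
(1-\gamma)\nu\mu_0\le\lambda_{\min}(XZ)\le\lambda_{\max}(XZ)\le K\nu\mu_0 \tag{2.3}
$$

for some $\xi^d$ and $\xi^p$. For $K=1+\gamma$ this is the neighborhood of [6], with the feasible points $\theta=0$ added. We write $\mu=\nu\mu_0$.

For $\epsilon\in(0,1)$, let $S(\epsilon)$ be the least number of segments of a polygonal path that lies in $\mathcal N$, starts at $(1,1,X_0,y_0,Z_0)$, and ends at a point with $\nu\le\epsilon$. The directions are unrestricted, and $\nu$ need not be monotone.

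For the upper bound we use chords of the infeasible central path with $\theta=\nu$. Its point at $\nu\in(0,1]$ is determined by

$$
X_{ii}=1+\nu(\rho-1),\qquad Z_{ij}=X_{ij}-(1-\nu)G_{ij}\ \ (i\ne j),\qquad XZ=\mu I. \tag{2.4}
$$

Here $X$ is the minimizer of $\frac12\|X-(1-\nu)G\|^2-\mu\ln\det X$ with the prescribed diagonal. The vector $y$ is read off from (2.1) with $\xi^d=0$. At $\nu=1$ we recover the starting point.

**Lemma 2.1.** *Let $0<\eta\le\frac14$. Let $(X,Z)$ and $(X',Z')$ solve (2.4) at $\nu$ and $(1-\eta)\nu$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $X^{-1}X'$. Then, for some $\bar\lambda\in[1-\eta,1]$,*

$$\sum_{i=1}^n\frac{(\lambda_i-\bar\lambda)^2}{\lambda_i}\le8\eta^2n.$$

*Proof.* Since $X_*Z_*=0$, Assumption 1 gives $X_*+Z_*\preceq\rho I$. It also gives $\rho>1$ and $\|X_*\|^2\le\rho\,\mathrm{Tr}(X_*)=n\rho$. The matrices

$$\bar X=(1-\nu)X_*+\nu\rho I,\qquad \bar Z=(1-\nu)Z_*+\nu\rho I$$

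satisfy the linear equations in (2.4), and $\bar X\bullet\bar Z\le n\mu$. Thus $X-\bar X$ has zero diagonal and agrees with $Z-\bar Z$ off the diagonal. Hence

$$\|X-\bar X\|^2=(X-\bar X)\bullet(Z-\bar Z)\le X\bullet Z+\bar X\bullet\bar Z\le2n\mu,$$

and so $\|X\|\le3\sqrt{n\mu}+\sqrt{n\rho}$.

Put

$$\sigma=\frac{\eta\nu(\rho-1)}{1+\nu(\rho-1)},\qquad D=X'-(1-\sigma)X,\qquad F=\sigma X+\eta\nu(X_*-Z_*).$$

We have $0\le\sigma\le\eta\min\{1,\sqrt{\nu\rho}\}$, which gives $\|F\|\le5\eta\sqrt{n\mu}$. The matrix $D$ has zero diagonal, and $Z'-Z$ agrees with $D-F$ off the diagonal. Therefore

$$D\bullet(Z'-Z)=\|D\|^2-D\bullet F\ge-\tfrac14\|F\|^2\ge-7\eta^2n\mu.$$

On the other hand, $Z=\mu X^{-1}$ and $Z'=(1-\eta)\mu X'^{-1}$. With $\bar\lambda=\sqrt{(1-\sigma)(1-\eta)}$, we get

$$
\frac{D\bullet(Z'-Z)}{\mu}=\sum_i(\lambda_i-1+\sigma)\Big(\frac{1-\eta}{\lambda_i}-1\Big)
=n\big(\sqrt{1-\sigma}-\sqrt{1-\eta}\big)^2-\sum_i\frac{(\lambda_i-\bar\lambda)^2}{\lambda_i}.
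$$

The first term on the right is at most $n\eta^2$, which proves the claim. □

**Lemma 2.2.** *Along the chord between the two points of Lemma 2.1, the eigenvalues of $X(\alpha)Z(\alpha)/(\nu(\alpha)\mu_0)$, $0\le\alpha\le1$, lie in $[1-\eta^2,\,1+11\eta^2n]$.*

*Proof.* We have $\nu(\alpha)=(1-\alpha\eta)\nu$. After diagonalizing $X$ and $X'$ by one congruence, the eigenvalues in question are

$$
\frac{(1-\alpha+\alpha\lambda_i)\big(1-\alpha+\alpha(1-\eta)/\lambda_i\big)}{1-\alpha\eta}
=1+\frac{\alpha(1-\alpha)}{1-\alpha\eta}\,\psi(\lambda_i), \tag{2.5}
$$

where $\psi(\lambda)=(\lambda-1)(\lambda-1+\eta)/\lambda$. The coefficient of $\psi$ lies in $[0,\frac13]$, and $\psi\ge-(1-\sqrt{1-\eta})^2\ge-\eta^2$.

For the other side, note that $\psi(\lambda)\le(|\lambda-\bar\lambda|+\eta)^2/\lambda$. If $|\lambda_i-\bar\lambda|\ge\eta$, Lemma 2.1 gives $\psi(\lambda_i)\le32\eta^2n$. Otherwise $\lambda_i\ge\frac12$, and $\psi(\lambda_i)\le8\eta^2$. □

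**Theorem 1.** *For every $G\in\mathcal S^n$, every $K\in[1+\gamma,n]$ and every $\epsilon\in(0,1)$,*

$$S(\epsilon)\le\Big\lceil\frac6\gamma\sqrt{\frac nK}\,\ln\frac1\epsilon\Big\rceil.$$

*Proof.* Take $\eta=\frac14\sqrt{\gamma(K-1)/n}$, and join the points (2.4) at $\nu=(1-\eta)^k$, $k=0,1,\dots$. The chords satisfy (2.1) and (2.2) with $\xi^d=0$ and $\xi^p=0$. They satisfy (2.3) by Lemma 2.2. Finally, $K-1\ge\gamma K/2$, so $\eta\ge\frac\gamma6\sqrt{K/n}$. □

**Remark.** Consider instead a fixed linear or convex quadratic program over $\mathbb R^n_+$, under the assumptions of [6]. Its infeasible central path with $\theta=\nu$ is bounded (as in [6, Lemma 2.2]) and semialgebraic. Hence each $x_i(\nu)$ is asymptotic to a positive multiple of $\nu^{a_i}$, with $0\le a_i\le1$. In (2.5) we then have $\lambda_i\to(1-\eta)^{a_i}\in[1-\eta,1]$, and $\psi\le0$ on this interval. So the chords with $\eta=\gamma/4$ eventually lie in the neighborhood, and

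$$\limsup_{\epsilon\to0}\frac{S(\epsilon)}{\ln(1/\epsilon)}\le\frac4\gamma$$

in every dimension. For the instance below, this ratio has order $\sqrt{n/K}$.

## 3 A hard instance and the lower bounds

Let $n=3N$, and split the indices into groups $J_1,J_2,J_3$ of size $N$. Let $v_g$ be the indicator vector of $J_g$ divided by $\sqrt N$, and let $V=[v_1\ v_2\ v_3]$. Let $\Pi_g$ be the orthogonal projector onto the vectors that are supported on $J_g$ and sum to zero. Then

$$\Pi:=\Pi_1+\Pi_2+\Pi_3=I-VV^T.$$

Define $G^\circ$ by $G^\circ_{ii}=1$ and

$$
G^\circ_{ij}=H_{gh}\quad(i\in J_g,\ j\in J_h,\ i\ne j),\qquad
H=\begin{pmatrix}\frac12&-1&-1\\-1&1&-1\\-1&-1&1\end{pmatrix}. \tag{3.1}
$$

With $\mathbf 1=(1,1,1)^T$, put

$$
x^\circ=\tfrac32I-\tfrac12\mathbf 1\mathbf 1^T,\qquad z^\circ=\tfrac12\mathbf 1\mathbf 1^T,
$$

$$
X^\circ=NVx^\circ V^T,\qquad Z^\circ=NVz^\circ V^T+\tfrac N2(\Pi_2+\Pi_3). \tag{3.2}
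$$

These matrices are positive semidefinite, $\mathrm{diag}(X^\circ)=e$, and $X^\circ Z^\circ=0$. Moreover, $X^\circ-Z^\circ$ agrees with $G^\circ$ off the diagonal. So they solve (1.2) for $G^\circ$. Both have spectral norm $n/2$, and both vanish on the range of $\Pi_1$.

From now on, $G$ is any symmetric matrix such that

$$|G_{ij}-G^\circ_{ij}|\le\delta\qquad(i\ne j). \tag{3.3}$$

The solution $X_*$ is a projection onto a convex set and does not depend on the diagonal of $G$. Hence $\|X_*-X^\circ\|\le n\delta$, and Assumption 1 gives

$$(1-\gamma_p)\rho\ge N\qquad\text{if }\delta\le\tfrac16. \tag{3.4}$$

With a point of $\mathcal N$ we associate

$$t=\sqrt{\nu\mu_0/N},\qquad x=V^TXV/N\in\mathcal S^3,\qquad \varphi=\sin\big(q,\mathbf 1/\sqrt3\big),$$

where $q$ is a unit eigenvector for the smallest eigenvalue of $x$. The entries of $x$ are the block averages of $X$. Put $c_1=\sqrt{1-\gamma}/20$.

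**Lemma 3.1.** *There are an absolute constant $c_2\ge1$ and a constant $\beta=\beta(\gamma)\in(0,c_1/8]$ with the following property. Suppose that $K\le\beta^2N$, and that a point of $\mathcal N$ satisfies*

$$\delta/\beta\ \le\ t\ \le\ \bar t:=\beta^2K^{-3/2}. \tag{3.5}$$

*Then:*

*(a) the smallest eigenvalue of $x$ is at most $\frac12$, and the other two lie in $[1,2]$;*

*(b) $c_1t\le\varphi\le c_2\sqrt K\,t$;*

*(c) some unit vector $u\in\mathbb R^3$ satisfies $u^TV^TZ^{-1}Vu\le1/N$.*

The lemma assumes no block structure in $X$ or $Z$. We postpone its proof to section 4 and first use it to limit the progress of one step.

**Lemma 3.2.** *Let $K\le\beta^2N$. Consider two points of $\mathcal N$ that satisfy (3.5), and mark the quantities of the second by primes.*

*(a) If $\lambda_{\max}(X'Z)\le MK\nu\mu_0$ with $M\ge1$, then*

$$|\varphi'-\varphi|\le\frac2{c_1}\sqrt{\frac{MK}N}\ \varphi.$$

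*(b) If the segment between the two points lies in $\mathcal N$, then*

$$|\ln\varphi'-\ln\varphi|\le\frac8{c_1}\sqrt{\frac KN}.$$

*Proof.* (a) We have $X\preceq KNt^2Z^{-1}$ and $X'\preceq MKNt^2Z^{-1}$. For the vector $u$ that Lemma 3.1(c) gives at the first point,

$$u^Txu\le Kt^2/N,\qquad u^Tx'u\le MKt^2/N. \tag{3.6}$$

By Lemma 3.1(a), $\sin^2(u,q)\le u^Txu$ and $\sin^2(u,q')\le u^Tx'u$. Therefore

$$|\varphi'-\varphi|\le\sin(q,q')\le2t\sqrt{MK/N}.$$

Now use $t\le\varphi/c_1$.

(b) By symmetry we may assume $\nu'\le\nu$. Applying (2.3) at the midpoint gives

$$\lambda_{\max}(X'Z)\le\lambda_{\max}\big((X+X')(Z+Z')\big)\le4K\nu\mu_0.$$

Part (a) with $M=4$ yields $|\varphi'/\varphi-1|\le(4/c_1)\sqrt{K/N}\le\frac12$. The claim follows from $|\ln(1+s)|\le2|s|$ for $|s|\le\frac12$. □

Our main result is the following.

**Theorem 2.** *For each $\gamma\in(0,1)$ there is a constant $c\in(0,\frac16]$ with the following property. Let $n=3N$ and $1+\gamma\le K\le cn$, let $G$ satisfy (3.3), and let Assumption 1 hold. Then, for every $\epsilon\in(0,1)$,*

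$$
S(\epsilon)\ \ge\ c\,\sqrt{\frac nK}\ \ln\frac{c}{K^2\big(\delta+\sqrt{\epsilon\mu_0/n}\,\big)}. \tag{3.7}
$$

*In particular:*

*(i) If $G=G^\circ$ and $\epsilon\le\rho^{-6}$, then $S(\epsilon)=\Theta\big(\sqrt{n/K}\ln(1/\epsilon)\big)$, with constants depending only on $\gamma$.*

*(ii) If $K=1+\gamma$, $\delta\le c/24$ and $\epsilon\mu_0\le(c/24)^2n$, then $S(\epsilon)\ge c\sqrt{n/2}$.*

*Proof.* Take $c=c_1\beta^3/c_2$. Then $K\le cn$ implies $K\le\beta^2N$. Put

$$\underline t=\beta^{-1}\big(\delta+\sqrt{\epsilon\mu_0/n}\,\big).$$

If $\underline t\ge\bar t$, the logarithm in (3.7) is nonpositive and there is nothing to prove. So let $\underline t<\bar t$. Then $\delta\le\frac16$, and (3.4) holds.

Consider a polygonal path as in the definition of $S(\epsilon)$. Along it, $t$ varies continuously from $\rho/\sqrt N>\bar t$ to a value at most $\sqrt{\epsilon\mu_0/N}\le\underline t$. Hence some subpath starts at $t=\bar t$, ends at $t=\underline t$, and keeps $t$ between these values. Every point of this subpath satisfies (3.5). By Lemma 3.1(b), $\ln\varphi$ decreases along it by at least

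$$\ln\frac{c_1\bar t}{c_2\sqrt K\,\underline t}=\ln\frac{c}{K^2\big(\delta+\sqrt{\epsilon\mu_0/n}\,\big)}.$$

By Lemma 3.2(b), each segment accounts for at most $(8/c_1)\sqrt{3K/n}\le c^{-1}\sqrt{K/n}$ of this decrease. This proves (3.7).

For (i), take $\delta=0$. Since $K\le cn$ and $n\le3\rho$,

$$K^2\sqrt{\epsilon\mu_0/n}\le6c^2\rho^{5/2}\epsilon^{1/2}\le c\,\epsilon^{1/12}.$$

So $S(\epsilon)\ge\frac c{12}\sqrt{n/K}\ln(1/\epsilon)$, and Theorem 1 gives the matching upper bound. In (ii), the argument of the logarithm in (3.7) is at least $3$. □

**Remark.** For fixed $\gamma_p$ and $\gamma_d$, one may take $\rho=O(n)$, so the threshold in (i) is an inverse polynomial in $n$. In (ii), the $\Omega(\sqrt n)$ steps occur while the gap $X\bullet Z$ is still of order $n^2$, which is the order of the optimal value for $G^\circ$. That bound holds on a box of data whose side does not depend on $n$. It therefore needs neither high accuracy nor exact degeneracy.

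We turn to Algorithm IPC of [6], in which only the iterates, and not the segments between them, are required to lie in $\mathcal N$. We recall the algorithm for problem $(P)$. Take $K=1+\gamma$, and fix $0<\eta_2\le\eta_1\le1$ with $\eta_2<1$. At the current point, let $P\succ0$ be the Nesterov–Todd scaling, so that $PXP=P^{-1}ZP^{-1}=:\Lambda$. The direction solves

$$
\begin{aligned}
\mathrm{Diag}(\Delta y)+\Delta Z-\Delta X&=-\eta_1\big(G+\mathrm{Diag}(y)+Z-X+r^d\big),\\
\mathrm{diag}(\Delta X)&=-\eta_1\big(\mathrm{diag}(X)-e+r^p\big),\\
\tfrac12(\Lambda D+D\Lambda)&=(1-\eta_2)\mu I-\Lambda^2+r^c,
\end{aligned} \tag{3.8}
$$

where $D=P\Delta XP+P^{-1}\Delta ZP^{-1}$. Of the accuracy conditions in [6], we use only their consequence $\|r^c\|\le\mu/2$. The direction is *exact* if $r^d$, $r^p$ and $r^c$ vanish. A step of length $\alpha\in[0,1]$ multiplies $\theta$ by $1-\alpha\eta_1$ and $\nu$ by $1-\alpha\eta_2$, and it must end in $\mathcal N$. The algorithm stops when $\nu<\epsilon$.

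**Theorem 3.** *There are constants $c'>0$ and $n_0$, depending only on $\gamma$ and $\eta_2\in(0,1)$, with the following property. Let $G=G^\circ$, $n=3N\ge n_0$ and $\epsilon\le\rho^{-6}$, and let Assumption 1 hold. Then, for any admissible step lengths:*

*(a) Algorithm IPC takes at least $c'\sqrt n\ln(1/\epsilon)$ iterations;*

*(b) if all directions are exact, it takes at least $c'n\ln(1/\epsilon)$ iterations.*

*If $\eta_2<\frac34$, both statements remain true when the upper bound on $\lambda_{\max}(XZ)$ is deleted from (2.3).*

*Proof.* We prove (a) and (b) for any fixed $K$. The implied constants in this proof depend on $\gamma$, $\eta_2$ and $K$.

(a) Put $c_0=(1-\gamma)^{-1/2}$. The last equation of (3.8) gives $D=(1-\eta_2)\mu\Lambda^{-1}-\Lambda+R$, with $\|R\|\le\|r^c\|/\lambda_{\min}(\Lambda)$. So the next iterate satisfies

$$PX^+P+P^{-1}Z^+P^{-1}=2\Lambda+\alpha D\preceq(2-\alpha)\Lambda+2\alpha c_0\sqrt\mu\,I. \tag{3.9}$$

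Since $Z^+\succ0$ and $\Lambda\preceq\sqrt{K\mu}\,I$, it follows that

$$\lambda_{\max}(X^+Z)\le4c_0K\mu,\qquad X^+\preceq4c_0^3K\,X. \tag{3.10}$$

We may assume that the run terminates. Let $k_0$ be the first index with $t_k\le\bar t$, and let $k_1$ be the last index. Then $t_{k_0}\ge\sqrt{1-\eta_2}\,\bar t$ and $t_{k_1}\le\epsilon^{1/3}$. Put $T=\ln(t_{k_0}/t_{k_1})$. Since $1/\epsilon\ge N^6$, for large $n$ we have $T\ge\frac14\ln(1/\epsilon)$. All iterates from $k_0$ on satisfy (3.5) with $\delta=0$. Thus Lemma 3.1(b) gives

$$\sum_{k=k_0}^{k_1-1}|\ln\varphi_{k+1}-\ln\varphi_k|\ge T-O(1)\ge T/2. \tag{3.11}$$

By (3.10) and Lemma 3.2(a), each term is $O(N^{-1/2})$. This proves (a).

(b) After eliminating $\Delta y$, the exact system (3.8) determines $(\Delta X,\Delta Z)$ uniquely from $X$, $Z$, $\mu$ and $G^\circ$. By induction, $X_k$ and $Z_k$ are invariant under permutations within the groups, and so are the scaling and the direction. Every invariant symmetric matrix has the form $VAV^T+\sum_ga_g\Pi_g$. Hence the last equation of (3.8) splits into blocks.

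Put $z=V^TZV/N$, and define $\Delta x$ and $\Delta z$ in the same way. Taking the trace of $\Lambda^{-1}D$ over the range of $V$ gives

$$\mathrm{Tr}(x^{-1}\Delta x+z^{-1}\Delta z)\le3/(1-\gamma).$$

Let $\omega_k=\|x_k^{-1/2}(x_{k+1}-x_k)x_k^{-1/2}\|_2$. For some constant $c_3>0$, we have $\ln(1+s)\le s-c_3s^2$ on $-1<s\le4c_0^3K$. By (3.10) we may apply this to $x$. Applying $\ln(1+s)\le s$ to $z$, we obtain

$$\ln\det(x_{k+1}z_{k+1})-\ln\det(x_kz_k)\le\frac{3\alpha_k}{1-\gamma}-c_3\omega_k^2.$$

The block structure and (2.3) give $\ln\det(x_kz_k)=3\ln(t_k^2/N)+O(1)$. Also $t_{k+1}^2=(1-\alpha_k\eta_2)t_k^2$, so $\sum\alpha_k\le2T/\eta_2$. Here and below, sums run over $k_0\le k<k_1$. Summing the last display yields

$$\sum\omega_k^2=O(T). \tag{3.12}$$

Let $\ell_k=\lambda_{\min}(x_k)$, so that $\ell_k\le Kt_k^2/N$ by (3.6). Then

$$\|(x_{k+1}-\ell_kI)q_k\|=\|(x_{k+1}-x_k)q_k\|\le\|x_k^{1/2}\|_2\,\omega_k\,\|x_k^{1/2}q_k\|\le\sqrt{2\ell_k}\,\omega_k.$$

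The two larger eigenvalues of $x_{k+1}$ exceed $\ell_k$ by at least $\frac12$. Hence $\sin(q_k,q_{k+1})\le2\sqrt{2\ell_k}\,\omega_k$. Since $\varphi_k\ge c_1t_k$, the $k$th term of (3.11) is $O(\omega_k/\sqrt N)$. Therefore $\sum\omega_k=\Omega(\sqrt N\,T)$. Together with (3.12) and the Cauchy–Schwarz inequality, this gives $k_1-k_0=\Omega(NT)$, which proves (b).

Finally, let $\eta_2<\frac34$, and delete the upper bound in (2.3). Inequality (3.9) still holds. If $A,B\succ0$ and $A+B\preceq sI$, then

$$\lambda_{\max}(AB)\le\lambda_{\max}(A(sI-A))\le s^2/4.$$

Put $m=\sqrt{\lambda_{\max}(XZ)/\mu}$ and $\zeta=\sqrt{1-\eta_2}-\frac12>0$. By (3.9) and the concavity of the square root,

$$m^+\le\frac{(1-\alpha/2)m+\alpha c_0}{\sqrt{1-\alpha\eta_2}}\le\frac{(1-\alpha/2)m+\alpha c_0}{1-\alpha/2+\alpha\zeta}\le\max\{m,\,c_0/\zeta\}.$$

Initially $m=1$. So every iterate satisfies (2.3) with $K=(c_0/\zeta)^2$, and the arguments above apply. □

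## 4 Proof of Lemma 3.1

Fix a point of $\mathcal N$ that satisfies (3.5), and let $K\le\beta^2N$. In this section the constants in $O(\cdot)$ are absolute, and $\beta$ is taken sufficiently small in terms of $\gamma$.

Put $\tau=\sqrt K\,t$. The hypotheses give $N\ge\beta^{-2}$, $t\le\tau\le\beta^2$, and

$$\max\{\tau^2,\ \tau^{3/2},\ \tau/\sqrt N,\ \delta\}\le\beta t. \tag{4.1}$$

We write $A\approx B$ if $\|A-B\|=O(\beta t)$. A hat denotes division by $N$. Thus $\widehat X=X/N$, $\widehat Z=Z/N$ and $x=V^T\widehat XV$, and we put $z=V^T\widehat ZV$.

We first restate the three conditions that define $\mathcal N$. By (3.4), $\theta\le\theta\rho\le Nt^2/\rho\le t^2$. So (2.2) and (3.4) give

$$1\le X_{ii}\le1+2t^2. \tag{4.2}$$

For $i\ne j$, condition (2.1) reads $Z_{ij}=X_{ij}-(1-\theta)G_{ij}+\theta\xi^d_{ij}$. Hence there are a vector $w$ and a symmetric matrix $E$ with zero diagonal such that

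$$
\widehat Z=\widehat X-VHV^T+\mathrm{Diag}(w)+E,\qquad |E_{ij}|\le\frac{\delta+3t^2}N\le\frac{4\beta t}N. \tag{4.3}
$$

In particular, $E\approx0$ and $\sqrt N\,Ee_i\approx0$.

By (2.3), the eigenvalues of $\widehat X\widehat Z$ lie in $[(1-\gamma)t^2/N,\ \tau^2/N]$. Thus $\|\widehat Z^{1/2}\widehat X^{1/2}\|_2\le\tau/\sqrt N$, and for all vectors $f,f'$,

$$|f^T\widehat Z\widehat Xf'|\le\frac\tau{\sqrt N}\,(f^T\widehat Zf)^{1/2}\,(f'^T\widehat Xf')^{1/2}. \tag{4.4}$$

The proof proceeds through three lemmas. The first locates the point up to $O(\tau)$.

**Lemma 4.1.** *We have*

$$\|\widehat X-\widehat X^\circ\|=O(\tau),\qquad \widehat X\bullet\widehat Z^\circ+\widehat X^\circ\bullet\widehat Z=O(\tau^2), \tag{4.5}$$

$$\|\Pi\widehat XV\|+\|\Pi\widehat ZV\|=O(\tau). \tag{4.6}$$

*Proof.* Let $B=\widehat X-\widehat X^\circ$, and let $B'$ be its off-diagonal part. By (4.3), the off-diagonal part of $\widehat Z-\widehat Z^\circ$ is $B'+E$. Also $0\le B_{ii}\le2t^2/N$, $\widehat Z_{ii}\ge0$ and $\widehat Z^\circ_{ii}\le\frac12$. Hence

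$$
\begin{aligned}
\widehat X\bullet\widehat Z-\widehat X\bullet\widehat Z^\circ-\widehat X^\circ\bullet\widehat Z
&=B'\bullet(B'+E)+\sum_iB_{ii}(\widehat Z_{ii}-\widehat Z^\circ_{ii})\\
&\ge\tfrac12\|B'\|^2-\tfrac12\|E\|^2-3t^2.
\end{aligned}
$$

Here $\widehat X\bullet\widehat Z\le3\tau^2$, and the other two products on the left are nonnegative. The diagonal part of $B$ has norm $O(t^2)$. This proves (4.5). Since $\Pi\widehat X^\circ=0$, it also gives $\|\Pi\widehat XV\|=O(\tau)$.

By (4.2) and (4.3), the off-diagonal entries of $X$ and $Z$ are $O(1)$. Taking $f=f'=e_i$ in (4.4) and multiplying by $N$, we get

$$\Big|X_{ii}\widehat Z_{ii}+\frac1N\sum_{j\ne i}X_{ij}Z_{ij}\Big|\le\tau\,(X_{ii}\widehat Z_{ii})^{1/2}.$$

So $\widehat Z_{ii}=O(1)$. The absolute row sums of $\widehat Z$ are then $O(1)$, and hence $\|\widehat Z\|_2=O(1)$.

Next, (3.2) gives

$$\widehat X^\circ\bullet\widehat Z=\tfrac12\sum_{g<h}(v_g-v_h)^T\widehat Z(v_g-v_h). \tag{4.7}$$

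Each term is nonnegative, and so is $O(\tau^2)$ by (4.5). Consequently $\|\widehat Z(v_g-v_h)\|=O(\tau)$. By (4.3),

$$\Pi\widehat Zv_g=\Pi\,\mathrm{Diag}(w)v_g+O(\tau).$$

Thus the three vectors $\Pi\,\mathrm{Diag}(w)v_g$ differ from one another by $O(\tau)$. Their supports are disjoint, so each has norm $O(\tau)$. This proves (4.6). □

We now determine the relevant entries of $x$ to first order. Put

$$a=x-x^\circ,\qquad b=z-z^\circ,\qquad d=\Pi_1\bullet\widehat X,\qquad p=(2,-1,-1)^T.$$

**Lemma 4.2.** *We have $\|a\|+\|b\|+d=O(\tau)$, and*

$$a_{11}\approx-d,\qquad a_{12}+a_{13}\approx\tfrac12d,\qquad a_{22}\approx a_{33}\approx a_{23}\approx0,\qquad \mathbf 1^Tap\approx-\tfrac32d. \tag{4.8}$$

*Moreover,*

$$d\ge\tfrac12\sqrt{1-\gamma}\ t. \tag{4.9}$$

*Proof.* By (4.5), $\|a\|=O(\tau)$. Write $s=a_{12}+a_{13}$. By (4.2), $x_{gg}+\Pi_g\bullet\widehat X=\sum_{i\in J_g}\widehat X_{ii}\approx1$. Also

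$$2\,\widehat X\bullet\widehat Z^\circ=\mathbf 1^Tx\mathbf 1+\Pi_2\bullet\widehat X+\Pi_3\bullet\widehat X.$$

The three terms on the right are nonnegative, so each is $\approx0$ by (4.5) and (4.1). Since $x^\circ\mathbf 1=0$, we obtain

$$a_{11}\approx-d,\qquad a_{22}\approx a_{33}\approx0,\qquad s+a_{23}\approx\tfrac12d. \tag{4.10}$$

In particular, $d=O(\tau)$.

For $g\ne h$, equation (4.3) gives $b_{gh}\approx a_{gh}$, while (4.5) and (4.7) give $b_{gg}+b_{hh}\approx2b_{gh}$. Solving for the diagonal of $b$, we find $\|b\|=O(\tau)$ and

$$b_{11}\approx s-a_{23},\qquad b_{22}+b_{33}\approx2a_{23}. \tag{4.11}$$

By (4.4) and (4.6),

$$zx=V^T\widehat Z\widehat XV-V^T\widehat Z\Pi\widehat XV=O(\tau/\sqrt N+\tau^2)\approx0.$$

Since $z^\circ x^\circ=0$ and $ba\approx0$, this means $z^\circ a+bx^\circ\approx0$. We have $z^\circ\mathbf 1=\frac32\mathbf 1$ and $x^\circ p=\frac32p$. Therefore $\mathbf 1^T(a+b)p\approx0$.

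For any $A\in\mathcal S^3$,

$$\mathbf 1^TAp=2A_{11}-A_{22}-A_{33}+A_{12}+A_{13}-2A_{23}.$$

Hence $\mathbf 1^Tap\approx-2d+s-2a_{23}$ and $\mathbf 1^Tbp\approx3s-6a_{23}$. Adding them gives $s-2a_{23}\approx\frac12d$. Comparing with (4.10), we get $a_{23}\approx0$ and $s\approx\frac12d$. This proves (4.8), and (4.11) becomes $b_{11}\approx\frac12d$.

Let $\bar w$ be the mean of $w_i$ over $J_1$. Evaluating the quadratic forms in (4.3) at $v_1$ gives $\bar w\approx b_{11}-a_{11}\approx\frac32d$. Since $E$ has zero diagonal and $N\ge3$,

$$\Pi_1\bullet\widehat Z=d+(N-1)\bar w-v_1^TEv_1\le(N-1)\big(2d+O(\beta t)\big).$$

By (2.3), every unit vector $f$ satisfies $(f^T\widehat Xf)(f^T\widehat Zf)\ge(1-\gamma)t^2/N$. Applying the Cauchy–Schwarz inequality over an orthonormal basis of the range of $\Pi_1$, we obtain

$$d\,(\Pi_1\bullet\widehat Z)\ge(N-1)^2(1-\gamma)t^2/N.$$

Thus $d\,(2d+O(\beta t))\ge\frac23(1-\gamma)t^2$. For small $\beta$, this implies (4.9). □

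By (4.9), the choice of $\beta$ makes every $O(\beta t)$ term below as small a fraction of $d$ as we need. The last proof controlled only the mean of $w$ over $J_1$. For Lemma 3.1(c) we need a bound on every entry.

**Lemma 4.3.** *We have $w_i\ge d/4$ for all $i$, and $\Pi\widehat Z\Pi\succeq\frac d5\Pi$.*

*Proof.* Suppose that $w_i<d/4$ for some $i\in J_g$. By (4.3), $\widehat Z_{ii}=w_i+(X_{ii}-H_{gg})/N$, and $0\le X_{ii}-H_{gg}\le1$ by (4.2). Hence

$$w_i\ge-1/N,\qquad \widehat Z_{ii}=O(\tau+1/N).$$

Put

$$m_1=\sqrt N\,e_i^T\widehat Xv_g,\qquad m_2=\sqrt N\,e_i^T\widehat X^2v_g.$$

Multiply (4.3) by $\sqrt N\,e_i^T$ on the left and by $\widehat Xv_g$ on the right. By (4.4), the left side becomes $O(\tau\widehat Z_{ii}^{1/2})=O(\tau^{3/2}+\tau/\sqrt N)\approx0$. The term containing $E$ is also $\approx0$. Therefore

$$w_im_1+m_2\approx(Hx)_{gg}. \tag{4.12}$$

Note that $(Hx^\circ)_{gg}$ equals $\frac32$ for $g=1$, and equals $2$ for $g=2,3$.

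We first bound $w_im_1$ from above. By (4.5), each eigenvalue of $\widehat X$ is within $O(\tau)$ of $0$ or $\frac32$. So

$$|m_2-\tfrac32m_1|\le X_{ii}^{1/2}\,\big\|\widehat X^{1/2}(\widehat X-\tfrac32I)\big\|_2=O(\sqrt\tau).$$

With (4.12), this gives $(w_i+\frac32)m_1\ge\frac32-O(\sqrt\tau)>0$, and hence $m_1>0$. Also $m_1\le(X_{ii}x_{gg})^{1/2}\le2$. Consequently

$$w_im_1<d/2. \tag{4.13}$$

Next we bound $w_im_1$ from below. Insert $I=VV^T+\Pi$ twice in $v_g^T\widehat X^3v_g$. Every term that contains $\Pi$ is $O(\tau^2)$ by (4.6), so $v_g^T\widehat X^3v_g\approx(x^3)_{gg}$. Since $(x^\circ)^2=\frac32x^\circ$, we have $(x^3)_{gg}=\frac94+O(\tau)$. The Cauchy–Schwarz inequality gives $m_2\le(X_{ii}\,v_g^T\widehat X^3v_g)^{1/2}$. Thus (4.2) and (4.12) imply

$$w_im_1\ge(Hx)_{gg}-\sqrt{(x^3)_{gg}}-O(\beta t). \tag{4.14}$$

For $g=2,3$, the right side is $\frac12-O(\tau)$. This contradicts (4.13), because $d=O(\tau)$.

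For $g=1$, we use (4.8) and $x^\circ e_1=p/2$ to compute

$$(Hx)_{11}=\tfrac12x_{11}-x_{12}-x_{13}\approx\tfrac32-d,$$

$$(x^3)_{11}\approx\tfrac94+\tfrac32\,p^Tae_1+\tfrac14\,p^Tap\approx\tfrac94-\tfrac{15}4d-\tfrac32d=\tfrac94-\tfrac{21}4d.$$

Hence $\sqrt{(x^3)_{11}}\approx\frac32-\frac74d$, and the right side of (4.14) is $\frac34d-O(\beta t)>d/2$. This again contradicts (4.13).

So $w_i\ge d/4$ for all $i$. Since $\Pi V=0$ and $\widehat X\succ0$, equation (4.3) now gives

$$\Pi\widehat Z\Pi\succeq\big(\tfrac d4-\|E\|_2\big)\Pi\succeq\tfrac d5\Pi.\qquad\square$$

*Proof of Lemma 3.1.* (a) The eigenvalues of $x^\circ$ are $0,\frac32,\frac32$, and $\|a\|=O(\tau)$. This gives (a), and also $\ell:=\lambda_{\min}(x)=O(\tau)$.

(b) Let $f=\mathbf 1/\sqrt3$ and $\Pi_f=I-ff^T$. After a change of sign, we may write $q=\sqrt{1-\varphi^2}\,f+\varphi f'$, with $f'$ a unit vector orthogonal to $f$. The equation $\Pi_f(x-\ell I)q=0$ becomes

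$$\sqrt{1-\varphi^2}\ \Pi_faf=-\varphi\,\big(\tfrac32f'+\Pi_faf'-\ell f'\big).$$

The vector in parentheses has norm between $1$ and $2$. So $\varphi\le\|a\|=O(\tau)$, which is the upper bound. By (4.8),

$$\|\Pi_faf\|\ge|p^Ta\mathbf 1|/\sqrt{18}\ge d/\sqrt{18}.$$

Since $\sqrt{1-\varphi^2}\ge0.9$, we conclude that $\varphi\ge d/10$. By (4.9), this is at least $c_1t$.

(c) The matrix $\Sigma=(V^T\widehat Z^{-1}V)^{-1}$ is the Schur complement in $\widehat Z$ of its block on the range of $\Pi$. By Lemma 4.3, (4.6), (4.1) and (4.9),

$$\|\Sigma-z\|_2\le\frac5d\,\|\Pi\widehat ZV\|^2=O(\tau^2/d)=O\big(\beta/\sqrt{1-\gamma}\big).$$

Also $\|z-z^\circ\|=O(\tau)$ and $\lambda_{\max}(z^\circ)=\frac32$. Hence $\lambda_{\max}(\Sigma)\ge1$ for small $\beta$. A corresponding unit eigenvector $u$ satisfies

$$u^TV^TZ^{-1}Vu=\frac1N\,u^T\Sigma^{-1}u\le\frac1N.\qquad\square$$
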